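# Neyman-Pearson (NP) Classification by Voting: How Many Splits Must Agree?

Claude

*Autonomous unpublished manuscript*

**(Short title: The Quorum of NP Ensembles)**

## Abstract

When one kind of misclassification is much more harmful than the other, users need a classifier whose type I error exceeds a level $\alpha$ with probability at most $\delta$. The Neyman-Pearson (NP) umbrella algorithm of Tong, Feng and Li meets this requirement with one random split of the data. It also offers a majority vote over $M$ splits, which is supported by simulations. We ask how many of the $M$ splits must agree for the guarantee to survive. With a fixed scoring function, a simple majority suffices, and further splits never raise the violation rate. With a trained scoring function it does not suffice. For every odd $M\ge3$ and every $\delta$, linear discriminant analysis in three dimensions can have a limiting violation rate arbitrarily close to $1/2$. We then determine the remedy. Over all regular parametric models, the smallest quorum that keeps the limiting violation rate at most $\delta$ is
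$$\frac M2+\Big(\frac{z_\delta}{6}+o(1)\Big)\sqrt M\qquad\text{as }M\to\infty,$$
where $z_\delta$ is the upper $\delta$ quantile of the standard normal distribution. The constant comes from a sharp geometric inequality: two independent draws from a mean-zero distribution on a sphere make an expected angle of at least $80^\circ$.

## Introduction

In disease screening and similar applications, the type I error (the probability of misclassifying a class 0 observation) takes priority over the type II error. The NP umbrella algorithm (*1*) enforces this priority for any scoring-type method. It trains a scoring function with half of the class 0 sample and takes an order statistic of the other half as the threshold. The violation rate, which is the probability that the population type I error exceeds $\alpha$, is then at most $\delta$. To reduce the dependence on the split, the algorithm repeats the construction $M$ times and takes a majority vote. The guarantee in (*1*) is proved for $M=1$ and examined numerically for $M>1$.

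Later work on combining splits does not settle the case $M>1$. If each of $M$ classifiers has error at most $\alpha$, a vote with quorum $j$ has error at most $\alpha M/j$, and this is sharp (*2–5*). For a simple majority the level is nearly doubled. The high probability bounds for cross-conformal prediction are likewise at level $2\alpha$ (*6*). The average of the errors over splits is well understood, both for stable algorithms (*7*) and for arbitrary ones (*8*), but the error of a vote is not the average of its members' errors.

The closest work to ours is that of Lopes (*9*, *10*), who studied how the error of a randomized ensemble fluctuates given the training data. He proved a central limit theorem in $M$ and a sharp variance bound of order $1/M$. The members of those ensembles are not calibrated to a common type I error, and this calibration is what determines the answer here.

In this paper, we answer two questions. The first is whether the majority vote keeps the guarantee for standard classification methods. It does not, even in large samples, and we find its exact worst-case limiting violation rate. The second is how many votes are needed instead. We find the sharp quorum for large $M$. The worst case is linear discriminant analysis (LDA) applied to a class 0 population with three subtypes and rare outliers.

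## Mathematical Formulation

Let $P$ be the class 0 distribution, and let $R_0(\phi)=P(\phi(X)=1)$ be the type I error of a classifier $\phi$. We observe $2n$ independent draws from $P$ and an independent class 1 sample. We write $\bar\Phi=1-\Phi$ for the standard normal tail, $z_\delta=\bar\Phi^{-1}(\delta)$, and $\sigma^2=\alpha(1-\alpha)$. All levels and tolerances lie in $(0,1/2)$.

The class 0 sample is divided into halves by $M$ independent uniform random splits. In split $i$, a scoring function $f_i$ is trained on one half together with the class 1 sample. We assume that $f_i(X)$ has a continuous distribution when $X\sim P$. The threshold $t_i$ is the $r$-th largest score in the left-out half, where $r\ge1$ is the largest integer such that
$$\mathbb P[\operatorname{Bin}(n,\alpha)\le r-1]\le\delta_0 .$$
We call $\delta_0$ the tolerance per split and put $z_0=z_{\delta_0}$. The classifier $\phi_i=I(f_i>t_i)$ has $R_0(\phi_i)\sim\operatorname{Beta}(r,n+1-r)$, so its violation rate is at most $\delta_0$ (*1*).

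The ensemble with *quorum* $j$ is
$$\hat\phi_{M,j}(x)=I\Big(\sum_{i=1}^M\phi_i(x)\ge j\Big)=I\big(Q_j(f_i(x)-t_i)>0\big),$$
where $Q_j(a_i)$ denotes the $j$-th largest of $a_1,\dots,a_M$. For odd $M$, the umbrella algorithm uses $\delta_0=\delta$ and the simple majority $j=(M+1)/2$.

Unanimity ($j=M$) is always valid, because $\hat\phi_{M,M}\le\phi_1$. Without a restriction on the base algorithm, no other quorum is valid. The following example adapts the worst-case voting pattern of (*3*).

**Example 1.** Let $X=(U,A)$, where $U$ is uniform on $[0,1]$ and $A$ is independent and uniform on $L$ categories. The algorithm picks a category at random. It assigns the score $U-1$ in that category and $U$ elsewhere. As $n\to\infty$, every threshold tends to $1-\alpha L/(L-1)$. If the $M$ chosen categories are distinct, every point with $U$ above this value eventually receives at least $M-1$ votes. For any $j<M$, the type I error then tends to $\alpha L/(L-1)>\alpha$. Taking $L$ large makes the violation rate approach one.

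The algorithm in Example 1 never settles on a scoring function. We therefore study scoring functions that are fixed or are estimated in the usual parametric way.

## Voting with a Fixed Scoring Function

When only the threshold varies between splits, the majority vote is valid at every sample size.

**Proposition 1.** *Suppose that all splits use the same scoring function, which is independent of the class 0 sample, and that $\delta_0\le1/e$. Then the violation rate of the simple majority is nonincreasing over $M=1,3,5,\dots$, and so is at most $\delta_0$. Its limit as $M\to\infty$ is*
$$\mathbb P[B\le2r-2]+\tfrac12\,\mathbb P[B=2r-1],\qquad B\sim\operatorname{Bin}(2n,\alpha).$$

For example, with $\alpha=\delta_0=0.05$ and $n=59$, the violation rate falls from about $0.048$ to about $0.010$. All proofs are in the Supplementary Materials.

## Voting with Trained Scoring Functions

Now let $f_i=f_{\hat\theta_i}$ with $\hat\theta_i\in\mathbb R^p$. A *model* consists of the two class distributions and a base algorithm. We call it *regular* if the following conditions hold for some $\theta_0$.

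**(C1)** We have
$$\hat\theta_i=\theta_0+\frac1n\sum_{l\in\text{training half }i}\psi(X_l)+\zeta_n+o_P(n^{-1/2}),$$
where $\psi$ has mean zero and finite variance under $P$. The term $\zeta_n=O_P(n^{-1/2})$ is common to all splits and accounts for the class 1 sample.

**(C2)** For small $u$, $|f_{\theta_0+u}(x)-f_{\theta_0}(x)-u\cdot D(x)|\le L(x)|u|^2$, where $D$ and $L$ are square integrable under $P$.

**(C3)** For $X\sim P$, the score $S=f_{\theta_0}(X)$ has a density $g$ that is continuous at its upper $\alpha$ quantile $t_0$, with $g_0=g(t_0)>0$. The conditional law of $D=D(X)$ given $S=t$ is weakly continuous at $t_0$ and has bounded second moments near $t_0$.

These are standard conditions for methods such as LDA and logistic regression in fixed dimension. They do not require the fitted model to be correctly specified.

Let $\xi(x)=[I(f_{\theta_0}(x)>t_0)-\alpha]/\sigma$. Let $\mathcal H$ be the Euclidean subspace of $L^2(P)$ spanned by $\xi$ and the coordinates of $\psi$. Draw $D$ from its conditional law given $S=t_0$, write $\bar D$ for its mean, and define the random vector
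$$\eta=\xi+\frac{g_0}{\sigma}\sum_{a=1}^p(D_a-\bar D_a)\,\psi_a\ \in\mathcal H .\tag{1}$$
This vector describes how the choice of split displaces the decision boundary at a random point of that boundary. Its mean is the unit vector $\xi$. Its mean length $\Lambda=\mathbb E\|\eta\|\ge1$ measures how much the splits disagree, and equals one for a fixed scoring function.

**Proposition 2.** *In a regular model, for fixed $M$ and $j$, as $n\to\infty$,*
$$\frac{\sqrt n}{\sigma}\big(R_0(\hat\phi_{M,j})-\alpha\big)\ \xrightarrow{d}\ -z_0+\frac{N+F}{\sqrt2},\qquad F=\mathbb E_\eta\,Q_j(\langle V_i,\eta\rangle).\tag{2}$$
*Here $N$ is standard normal, $V_1,\dots,V_M$ are standard Gaussian vectors in $\mathcal H$, all are independent, and $\mathbb E_\eta$ averages over $\eta$ alone. The violation rate converges to $\mathbb P[N+F>\sqrt2z_0]$.*

The term $N$ comes from the sample and $F$ comes from the splits. When $M=1$, linearity gives $F=\langle V_1,\xi\rangle$, so the training noise cancels. When $M>1$, the function $Q_j$ is nonlinear and the training noise remains.

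Proposition 2 also accounts for the favorable simulations in (*1*). For LDA with two Gaussian classes of equal covariance, the limiting violation rate of the simple majority is at most $\delta_0$ for every odd $M$ (see the remark after the proof of Theorem 1). That conclusion relies on the symmetry of the Gaussian distribution along the decision boundary.

To see what happens without symmetry, suppose that the class 0 observations near the boundary form three equal clusters. Let three classifiers tilt the boundary so that their errors in the clusters change by $(1,1,-2)$, $(1,-2,1)$ and $(-2,1,1)$ units. Calibration corrects none of these tilts, because each leaves the type I error unchanged. Yet the error of the majority changes by $(1,1,1)$. The opposite pattern is equally likely, so the vote adds symmetric noise to the type I error. This noise can be much larger than the safety margin built into the thresholds.

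**Example 2.** Let $K$ be an odd prime, let $s>1$, and let $\omega$ be uniform on the $K$-th roots of unity in $\mathbb R^2$. Let $Z=(Z_1,Z')$ be an independent standard Gaussian vector in $\mathbb R\times\mathbb R^2$. Class 0 is the Gaussian mixture
$$X=\begin{cases}(Z_1,\ \omega+Z'/s)&\text{with probability }1-s^{-3},\\ sZ&\text{with probability }s^{-3}.\end{cases}$$
Class 1 is the same distribution shifted by $(\Delta,0,0)$, where $\Delta>0$, and its sample size is $n$. The base algorithm is LDA with the pooled covariance matrix. For large $s$, the limiting type II error is close to $\Phi(z_\alpha-\Delta)$, so the classifier can be as powerful as we wish.

Define the worst-case limiting violation rate, for given $\alpha$ and $\delta_0$, by
$$v^*(M,j)=\sup_{\text{regular models}}\ \lim_{n\to\infty}\mathbb P\big[R_0(\hat\phi_{M,j})>\alpha\big].$$

**Theorem 1.** *For every odd $M\ge3$ and every $\alpha$ and $\delta_0$,*
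$$v^*\big(M,(M+1)/2\big)=\tfrac12 .$$
*The supremum is approached within Example 2, for any fixed $\Delta$.*

Thus neither a smaller tolerance per split nor a larger fixed number of splits makes the simple majority valid over regular models.

## The Sharp Quorum

Raising the quorum works because it creates a safety margin proportional to the disagreement between splits. The noise added by the vote has the same scale. Our main result gives the exact balance between the two.

**Theorem 2.** *(a) If $M\to\infty$ and $(j-M/2)/\sqrt M\to c\in(0,\infty)$, then*
$$v^*(M,j)\ \longrightarrow\ \max\big\{\bar\Phi(\sqrt2\,z_0),\ \bar\Phi(6c)\big\}.\tag{3}$$
*In particular, when $\delta_0=\delta$, the smallest $j$ with $v^*(M,j)\le\delta$ is $M/2+(z_\delta/6+o(1))\sqrt M$.*

*(b) For every $M$ and $j$,*
$$v^*(M,j)\le\bar\Phi(\sqrt2\,z_0)+e\,\mathbb P[\operatorname{Bin}(M,1/2)\ge j].$$

The quorum in (a) does not depend on $\alpha$, the dimension or the base algorithm. The two terms in (3) impose separate requirements, so caution in the thresholds cannot compensate for a small quorum. These requirements give the following modification of the umbrella algorithm.

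---

**Algorithm 1.** The NP umbrella algorithm with a supermajority

---

**input:** training data; $\alpha$; $\delta$; $M$; a tolerance per split $\delta_0\le\bar\Phi(z_\delta/\sqrt2)$ [default $\delta_0=\delta$]

1. Construct $\phi_1,\dots,\phi_M$ from independent splits, each with level $\alpha$ and tolerance $\delta_0$.
2. Set $j\leftarrow\min\{M,\ \lceil(M+1)/2+z_\delta\sqrt M/6\rceil\}$.

**output:** $\hat\phi_{M,j}$

---

For $\delta=0.05$ and $M=101$, Algorithm 1 requires 54 votes in place of 51. By (3), its worst-case limiting violation rate tends to $\delta$ as $M$ grows. Part (b) gives a more conservative rule that does not need $M$ to be large. For instance, with $\delta_0=0.05$, requiring 10 votes out of 11 gives $v^*<0.03$.

The extra votes cost little. In any fixed regular model, the proof of Theorem 2 shows that $F\to0$ in probability as $M\to\infty$. With the largest admissible $\delta_0$, the limit law of $\sqrt{2n}\,(R_0-\alpha)/\sigma$ therefore tends to that of $N-z_\delta$. This is the law of a single NP classifier calibrated on $2n$ left-out observations.

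The constant in (3) comes from the following inequality.

**Proposition 3.** *Let $y$ and $y'$ be independent draws from a distribution with mean zero on the unit sphere of a Euclidean space. Then*
$$\mathbb E\Big[\frac2\pi\arcsin\langle y,y'\rangle\Big]\le\frac19 .$$
*Equivalently, the expected angle between $y$ and $y'$ is at least $4\pi/9$. Equality holds for the uniform distribution on three equally spaced points of a great circle.*

The left side turns out to be the variance of one classifier's contribution to the vote. The trivial bound of one corresponds to the variance bound in (*9*). When the splits disagree strongly, calibration forces the mean-zero condition, and the bound improves by a factor of nine. The pointwise inequality of Goemans and Williamson (*11*) would give about $0.1214$ in place of $1/9$. We know of no earlier statement of the sharp bound.

## Discussion

We have shown that voting over splits has two effects on the type I error. It averages out the noise in the thresholds, which is helpful. It also restores training noise that calibration had removed from each member. The second effect can raise the violation rate from $\delta$ to nearly $1/2$. For large $M$, a margin of $z_\delta\sqrt M/6$ votes is necessary and sufficient, to leading order, to offset it.

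Proposition 1 holds in finite samples, whereas Theorems 1 and 2 let $n\to\infty$ in each model before taking the supremum. They do not give a guarantee that is uniform over models at a fixed $n$. Example 1 shows that any such guarantee, short of unanimity, must restrict the base algorithm. Our regularity conditions also exclude random forests and high-dimensional penalized methods. The correct quorum for those methods remains open, as does the exact value of $v^*(M,j)$ for a fixed $M$ and a quorum above the simple majority.

## References

1. X. Tong, Y. Feng, J. J. Li, Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Sci. Adv.* **4**, eaao1659 (2018); arXiv:1608.03109.
2. B. Rüger, Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* **25**, 171–178 (1978).
3. L. I. Kuncheva, C. J. Whitaker, C. A. Shipp, R. P. W. Duin, Limits on the majority vote accuracy in classifier fusion. *Pattern Anal. Appl.* **6**, 22–31 (2003).
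4. A. Solari, V. Djordjilović, Multi split conformal prediction. *Stat. Probab. Lett.* **184**, 109395 (2022).
5. M. Gasparin, A. Ramdas, Merging uncertainty sets via majority vote. arXiv:2401.09379 (2024).
6. M. Bian, R. F. Barber, Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.* **17**, 2044–2066 (2023).
7. P. Bayle, A. Bayle, L. Janson, L. Mackey, Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* **33** (2020).
8. H. Du, Z. Liu, X. Li, B. Guo, How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377 (2026).
9. M. E. Lopes, Estimating a sharp convergence bound for randomized ensembles. *J. Stat. Plan. Inference* **204**, 35–44 (2020).
10. M. E. Lopes, Estimating the algorithmic variance of randomized ensembles via the bootstrap. *Ann. Stat.* **47**, 1088–1112 (2019).
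11. M. X. Goemans, D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* **42**, 1115–1145 (1995).
12. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **30**, 307–358 (2007).
13. J. K. Ghosh, A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Stat.* **42**, 1957–1961 (1971).
14. C. Borell, The Brunn-Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216 (1975).
15. V. Bentkus, On Hoeffding's inequalities. *Ann. Probab.* **32**, 1650–1673 (2004).

## Supplementary Materials

### Proof of Proposition 1

A random variable with a log-concave density exceeds its mean with probability at least $1/e$ (*12*). Applied to $\operatorname{Beta}(r,n+1-r)$, this shows that $\delta_0\le1/e$ implies
$$r\le(n+1)\alpha,\qquad\text{and hence}\qquad 2r-1\le n.\tag{S1}$$

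For one split, let $C$ and $T$ count the scores above the population upper $\alpha$ quantile in the left-out and training halves. They are independent $\operatorname{Bin}(n,\alpha)$ variables, with mass function $b(\cdot)$. Their sum $B$ is the same for all splits. The split violates the level exactly when $C<r$. Given the data, the splits therefore violate it independently, each with probability $q=\mathbb P[C<r\mid B]$.

The sets $\{\phi_i=1\}$ are nested, so the ensemble violates the level exactly when most of its members do. Its violation rate is thus $v_M=\mathbb P[\operatorname{Bin}(M,q)>M/2]$, where $q$ is random. Conditioning on the first $2m-1$ votes gives the familiar jury identity
$$v_{2m+1}-v_{2m-1}=4^{-m}\binom{2m-1}{m}\,\mathbb E\big[x(1-x^2)^m\big],\qquad x=2q-1.\tag{S2}$$

By the symmetry between $C$ and $T$,
$$x=\mathbb P[C<r,\,T<r\mid B]-\mathbb P[C\ge r,\,T\ge r\mid B].$$
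So $x=0$ when $B=2r-1$. For $l\ge1$, put $B_\pm=2r-1\pm l$ and $x_\pm=\mathbb P[\,|C-T|<l\mid B=B_\pm]$. Then $x=x_->0$ at $B_-$ and $x=-x_+<0$ at $B_+$. This gives the stated limit.

To sign (S2), we pair $B_-$ with $B_+$ for $1\le l\le2r-1$. The unpaired terms are nonpositive, so it suffices to prove
$$x_+\le x_-\qquad\text{and}\qquad\mathbb P[B=B_+]\,x_+\ge\mathbb P[B=B_-]\,x_- .\tag{S3}$$

For the first inequality, let $\Pi=B(2n-B)$. For $d\ge0$ in the conditional support of $C-T$,
$$\frac{\mathbb P[C-T=d+2\mid B]}{\mathbb P[C-T=d\mid B]}=\frac{\Pi-2nd+d^2}{\Pi+2n(d+2)+(d+2)^2}.$$
Both this ratio and the range of the support increase with $\Pi$. By (S1), $\Pi$ is at least as large at $B_+$ as at $B_-$. Since $B_+$ and $B_-$ have the same parity, $|C-T|$ is stochastically larger at $B_+$, and $x_+\le x_-$.

The two sides of the second inequality are
$$\sum b(r+a)\,b(r+a')\qquad\text{and}\qquad\sum b(r-1-a)\,b(r-1-a'),$$
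summed over $a,a'\ge0$ with $a+a'=l-1$. Put $r'=n+1-r\ge r$. For $0\le a\le r-1$,
$$\frac{b(r+a)}{b(r-1-a)}=\prod_{i=-a}^{a}\frac{\alpha\,(r'-i)}{(1-\alpha)(r+i)}\ge\Big(\frac{\alpha r'}{(1-\alpha)r}\Big)^{2a+1}\ge1 .$$
Here we paired $i$ with $-i$, used $(r'^2-i^2)/(r^2-i^2)\ge r'^2/r^2$, and then used (S1). Termwise comparison proves (S3). ∎

### Proof of Proposition 2

**A local expansion.** Uniformly over bounded $(u_i,s_i)_{i\le M}$, as $\varepsilon\downarrow0$,
$$P\big(Q_j(f_{\theta_0+\varepsilon u_i}(X)-t_0-\varepsilon s_i)>0\big)=\alpha+\varepsilon g_0\,\mathbb E\big[Q_j(u_i\cdot D-s_i)\mid S=t_0\big]+o(\varepsilon).\tag{S4}$$

It suffices to prove this along sequences on which $(u_i,s_i)$ converges. By (C2), $P(L>\varepsilon^{-2/3})=o(\varepsilon)$. The function $Q_j$ is 1-Lipschitz in the maximum norm and commutes with adding a constant. Outside $\{L>\varepsilon^{-2/3}\}$, the event in (S4) therefore lies between the two events
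$$\{S-t_0+\varepsilon h_\varepsilon(D)>0\},\qquad h_\varepsilon(D)=Q_j(u_i\cdot D-s_i)\pm C\varepsilon^{1/3},$$
for a constant $C$.

Compare either event with $\{S>t_0\}$, and fix a small $a>0$. The region $|S-t_0|>a$ contributes $O(\varepsilon^2)$ to the difference in probabilities, by Chebyshev's inequality. The rest of the difference is
$$\varepsilon\int_{|v|\le a/\varepsilon}g(t_0-\varepsilon v)\Big(P\big[h_\varepsilon(D)>v\mid S=t_0-\varepsilon v\big]-I(v<0)\Big)\,dv .$$
By (C3), the integrand is bounded by a constant times $\min(1,v^{-2})$ and converges for almost every $v$. Dominated convergence and the identity $\mathbb Eh=\int(\mathbb P[h>v]-I(v<0))\,dv$ give (S4).

**A single split.** Define $W_n,V_{n,i}\in\mathcal H$ by
$$\langle W_n,h\rangle=\frac1{\sqrt{2n}}\sum_{l=1}^{2n}h(X_l),\qquad\langle V_{n,i},h\rangle=\frac1{\sqrt{2n}}\sum_{l=1}^{2n}\epsilon_{il}\,h(X_l),$$
where $\epsilon_{il}=1$ on training half $i$ and $-1$ on the left-out half. The $M$ sign vectors and the all-ones vector have pairwise inner products $o_P(n)$. Lindeberg's theorem, applied given the splits, shows that $W_n,V_{n,1},\dots,V_{n,M}$ converge jointly to independent standard Gaussian vectors.

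Condition on split $i$ and its training data. The left-out variables $U_l=P(f_i(X)>f_i(X_l))$ are independent and uniform, and $R_0(\phi_i)$ is the $r$-th smallest of them. The normal approximation to the binomial gives $r=n\alpha-z_0\sigma\sqrt n+o(\sqrt n)$. The Bahadur representation (*13*) then gives
$$\sqrt n\,(R_0(\phi_i)-\alpha)=-\sigma z_0-n^{-1/2}\sum_{l\text{ left out}}\big(I(U_l\le\alpha)-\alpha\big)+o_P(1).$$

The event $U_l\le\alpha$ says that $X_l$ lies in an upper level set of $f_i$ with mass $\alpha$. By (C1)–(C3), the symmetric difference between this set and $\{f_{\theta_0}>t_0\}$ has mass $o_P(1)$. Replacing one set by the other changes the normalized sum by a term with conditional mean zero and conditional variance $o_P(1)$. Hence
$$\rho_i:=\frac{\sqrt n}{\sigma}(R_0(\phi_i)-\alpha)=-z_0+\frac{\langle V_{n,i}-W_n,\xi\rangle}{\sqrt2}+o_P(1).\tag{S5}$$

**The ensemble.** Put $u_i=\sqrt n(\hat\theta_i-\theta_0)$ and $s_i=\sqrt n(t_i-t_0)$. Both $u_i$ and $\rho_i$ are tight, and the type I error is monotone in the threshold. So (S4) with $M=1$ shows first that $s_i$ is tight, and then that $\sigma\rho_i=g_0(u_i\cdot\bar D-s_i)+o_P(1)$. Eliminating $s_i$ from (S4) yields
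$$\frac{\sqrt n}{\sigma}\big(R_0(\hat\phi_{M,j})-\alpha\big)=\mathbb E\Big[Q_j\Big(\rho_i+\frac{g_0}{\sigma}u_i\cdot(D-\bar D)\Big)\,\Big|\,S=t_0\Big]+o_P(1),$$
where the expectation is over $D$ alone.

By (C1), the $a$-th coordinate of $u_i$ is $\langle V_{n,i},\psi_a\rangle/\sqrt2$, plus a term common to all $i$, plus $o_P(1)$. The common term passes through $Q_j$, and its contribution vanishes because $D-\bar D$ has mean zero. By (S5) and (1), the right side equals
$$-z_0+\frac{-\langle W_n,\xi\rangle+\mathbb E_\eta Q_j(\langle V_{n,i},\eta\rangle)}{\sqrt2}+o_P(1).$$
The continuous mapping theorem gives (2). The limit has no atoms, so the violation rate converges. ∎

### Proof of Theorem 1

**Upper bound.** For the simple majority, $Q_j$ is the median, which is an odd function. Thus $N+F$ is symmetric, and $\mathbb P[N+F>\sqrt2z_0]\le1/2$.

**The limit in Example 2.** This step holds for any $M$ and $j$. Class 0 has mean zero and covariance $\operatorname{diag}(\tau_1,\tau_2,\tau_2)$, with $\tau_1\to1$ and $\tau_2\to1/2$ as $s\to\infty$. LDA uses $f_\theta(x)=\theta\cdot x$ and $\hat\theta=\hat\Sigma^{-1}(\hat\mu_1-\hat\mu_0)$, so $\theta_0=(\Delta/\tau_1,0,0)$.

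Condition (C2) holds with $D(x)=x$ and $L=0$. Condition (C3) holds because $P$ is a finite mixture of nondegenerate Gaussians. The delta method gives (C1), with
$$\psi_a(x)=-\frac{x_a}{\tau_2}\Big(1+\frac{\Delta x_1}{2\tau_1}\Big),\qquad a=2,3 .$$

The law $P$ is invariant under rotation of $(x_2,x_3)$ by $2\pi/K$. It follows that $\xi,\psi_2,\psi_3$ are orthogonal and that $\|\psi_2\|=\|\psi_3\|$. Since $\mathbb E[X_1^2X_2^2]\ge s$, this common norm tends to infinity. Meanwhile $g_0\to\Phi'(z_\alpha)/\Delta>0$.

Conditioning on $S=t_0$ fixes $X_1$. In orthonormal coordinates along $\xi,\psi_2,\psi_3$, we therefore have
$$\eta=(1,\ b_sX'),\qquad b_s=g_0\|\psi_2\|/\sigma\to\infty,\tag{S6}$$
where $X'$ has the law of $(X_2,X_3)$ given $S=t_0$. In this conditional law, the outlier component has weight $O(s^{-4})$ and mean length $O(s)$. So $X'$ can be coupled to converge to $\omega$ in $L^1$.

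The map $y\mapsto Q_j(\langle V_i,y\rangle)$ is Lipschitz and positively homogeneous. Consequently
$$\frac F{b_s}\ \longrightarrow\ F_K:=\frac1K\sum_{l=1}^KQ_j(\langle V_i',\omega_l\rangle),$$
where $\omega_1,\dots,\omega_K$ are the roots of unity and the $V_i'$ are independent standard Gaussian vectors in $\mathbb R^2$. Proposition 2 and Fatou's lemma give
$$v^*(M,j)\ge\mathbb P[F_K>0].\tag{S7}$$

**Lower bound.** For the simple majority, $F_K$ is symmetric. It remains to show that $\mathbb P[F_K=0]\to0$ as $K\to\infty$ through primes. Let $I_l$ be the index attaining the median in direction $\omega_l$. Then
$$KF_K=\sum_i\Big\langle V_i',\sum_{l:\,I_l=i}\omega_l\Big\rangle .$$
No nonempty proper subset of the roots sums to zero, because $1+x+\dots+x^{K-1}$ is irreducible over $\mathbb Q$. Unless all $I_l$ agree, $F_K$ is therefore the value of one of finitely many nonzero linear forms in $(V_1',\dots,V_M')$. Almost surely none of these forms vanishes.

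Almost surely no three of the $V_i'$ are collinear. When a line rotating about $V_i'$ passes another of the points, the number of points on one side changes by exactly one. Hence, for each $i$, there is an open arc of directions in which $i$ does not attain the median. For large $K$, each of these $M$ arcs contains a root of unity. The probability that all $I_l$ agree thus tends to zero. ∎

**Remark:** For LDA with Gaussian classes of equal covariance, affine equivariance reduces the problem to the classes $N(0,I)$ and $N(\Delta e_1,I)$. The same calculation gives $\eta=(1,bX')$ for a constant $b$, now with $X'$ symmetric. Condition on the components of the $V_i$ orthogonal to $\xi$. For the simple majority, $(N+F)/\sqrt2$ is then an odd, 1-Lipschitz function of the standard Gaussian vector $(N,\langle V_1,\xi\rangle,\dots,\langle V_M,\xi\rangle)$. By Gaussian isoperimetry (*14*), a 1-Lipschitz function exceeds its median by more than $z_0$ with probability at most $\bar\Phi(z_0)=\delta_0$.

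### Proof of Proposition 3

Put $t=\langle y,y'\rangle$, so that $\mathbb Et=0$. We combine a moment inequality with a cubic upper bound on the arcsine.

**The moment inequality.** We claim that
$$\mathbb Et^2+2\,\mathbb Et^3\le1.\tag{S8}$$
Choose coordinates in which $\mathbb E[yy^T]$ is diagonal, and discard null directions. The diagonal entries $\lambda_1\ge\lambda_2\ge\dots>0$ sum to one. With $T_{ikl}=\mathbb E[y_iy_ky_l]$, we have
$$\mathbb Et^3=\sum_{i,k,l}T_{ikl}^2,\qquad1-\mathbb Et^2=\sum_{k,l}\operatorname{Var}(y_ky_l).$$
The variables $y_i/\sqrt{\lambda_i}$ are centered and orthonormal. As in Pearson's inequality between skewness and kurtosis, Bessel's inequality gives
$$\operatorname{Var}(y_ky_l)\ge\sum_iT_{ikl}^2/\lambda_i.\tag{S9}$$
If $\lambda_1\le1/2$, summing (S9) proves (S8). If $\lambda_1=1$, the distribution is uniform on two antipodal points, and (S8) is an equality.

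Otherwise, write $\lambda=\lambda_1$ and $\varepsilon=1-\lambda\in(0,1/2)$, so that $\lambda_i\le\varepsilon$ for $i>1$. With all sums over indices greater than one, define
$$T_0=T_{111}^2,\quad T_1=\sum_iT_{11i}^2,\quad T_2=\sum_{i,k}T_{1ik}^2,\quad T_3=\sum_{i,k,l}T_{ikl}^2,$$
$$A_0=\operatorname{Var}(y_1^2),\quad A_1=\sum_k\operatorname{Var}(y_1y_k),\quad A_2=\sum_{k,l}\operatorname{Var}(y_ky_l).$$
By (S9), $A_m\ge T_m/\lambda+T_{m+1}/\varepsilon$ for $m=0,1,2$. Since $y$ is a unit vector, we also have
$$A_2=\mathbb E(1-y_1^2)^2-\sum_{i>1}\lambda_i^2\ \ge\ \mathbb E(1-y_1^2)^2-\varepsilon^2=A_0 .$$
Using $(1-2\varepsilon)A_2\ge(1-2\varepsilon)A_0$, we obtain
$$\begin{aligned}1-\mathbb Et^2=A_0+2A_1+A_2&\ge2\,(\lambda A_0+A_1+\varepsilon A_2)\\&\ge2\Big[T_0+\Big(\frac\lambda\varepsilon+\frac1\lambda\Big)T_1+\Big(\frac1\varepsilon+\frac\varepsilon\lambda\Big)T_2+T_3\Big].\end{aligned}$$
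Both middle coefficients equal $1/(\lambda\varepsilon)-1\ge3$. Since $\mathbb Et^3=T_0+3T_1+3T_2+T_3$, this proves (S8).

**The cubic bound.** Let $\gamma=\frac23\big(\frac89-\frac4{\pi\sqrt3}\big)=0.10252\ldots$, and define
$$H(t)=\frac{1+8t}9-\gamma(1-t^2)(1+2t)-\frac2\pi\arcsin t .$$
Then $H(-1/2)=H'(-1/2)=H(1)=0$, and
$$H''(t)=\gamma(2+12t)-\frac2\pi\,t\,(1-t^2)^{-3/2}.$$
For $0\le s<1$, the inequality $(1-s^2)^{-3/2}\ge1+3s^2/2$ gives
$$H''(-s)\ge0.205-0.6s+0.95s^3\ge0.205-0.4\sqrt{0.6/2.85}>0 .$$
On $[0,1)$, the function $H''$ is concave, starts positive and tends to $-\infty$. So for some $t_*\in(0,1)$, $H$ is convex on $[-1,t_*]$ and concave on $[t_*,1]$.

The double zero at $-1/2$ gives $H\ge0$ on the first interval. The values at the endpoints then give $H\ge0$ on the second. Taking expectations and using (S8),
$$\mathbb E\Big[\frac2\pi\arcsin t\Big]\le\frac19-\gamma\,(1-\mathbb Et^2-2\,\mathbb Et^3)\le\frac19 .$$
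For three equally spaced points, the left side is $\frac13-\frac23\cdot\frac13=\frac19$. ∎

### Proof of Theorem 2

For a regular model, let $\mu$ be the law of $\eta/\|\eta\|$ after reweighting by $\|\eta\|/\Lambda$. It is a probability measure on the unit sphere of $\mathcal H$, and
$$F=\Lambda\int Q_j(\langle V_i,y\rangle)\,\mu(dy),\qquad\int y\,\mu(dy)=\xi/\Lambda.\tag{S10}$$
For each unit vector $y$, the integrand $Q_j(\langle V_i,y\rangle)$ has the law of $Q=Q_j(N_i)$, where $N_1,\dots,N_M$ are independent standard normal variables. The density of $Q$ is proportional to $\Phi^{M-j}\bar\Phi^{j-1}\Phi'$, so it is log-concave.

**Linearization, uniformly over models.** Under the assumptions of (a), the Bahadur representation (*13*) gives
$$\sqrt{2M/\pi}\;Q=M^{-1/2}\sum_i\operatorname{sgn}N_i-2c+e_M,\qquad e_M=o_P(1).$$
The left side is tight and log-concave, so its second moments are bounded. Hence $e_M$ is uniformly integrable, and $\mathbb E|e_M|\to0$. Integrating over $y$ in (S10) yields
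$$F=\ell\,(G_M-2c+\bar e_M),\qquad\mathbb E|\bar e_M|\le\mathbb E|e_M|,\tag{S11}$$
where
$$\ell=\Lambda\sqrt{\frac\pi{2M}},\qquad G_M=\frac1{\sqrt M}\sum_i\chi_\mu(V_i),\qquad\chi_\mu(v)=\int\operatorname{sgn}\langle v,y\rangle\,\mu(dy).$$
The bound on the remainder does not depend on the model.

**The variance.** The variables $\chi_\mu(V_i)$ are independent, centered and bounded by one. By Sheppard's formula for the correlation of Gaussian signs, their variance is
$$w^2=\iint\frac2\pi\arcsin\langle y,y'\rangle\,\mu(dy)\,\mu(dy').$$
Let $\mu'$ be the mixture that gives weight $\Lambda/(\Lambda+1)$ to $\mu$ and the remaining weight to the point $-\xi$. By (S10), $\mu'$ has mean zero. Also $\Lambda\chi_\mu(v)=(\Lambda+1)\chi_{\mu'}(v)+\operatorname{sgn}\langle v,\xi\rangle$. Proposition 3 and the triangle inequality in $L^2$ give
$$w\le\frac13+\frac4{3\Lambda}.\tag{S12}$$

**Upper bound in (a).** Choose any sequence of regular models, one for each $M$. Every subsequence has a further subsequence along which $\ell\to\ell_*\in[0,\infty]$ and $w\to w_*$. Along it, Lindeberg's theorem gives $G_M\xrightarrow{d}w_*N'$, where $N'$ is standard normal and independent of $N$. If $\ell_*>0$, then $\Lambda\to\infty$, so $w_*\le1/3$ by (S12). There are three scenarios for $\mathbb P[N+F>\sqrt2z_0]$.

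- If $\ell_*=0$, it tends to $\bar\Phi(\sqrt2z_0)$.
- If $\ell_*=\infty$, its limit superior is at most $\mathbb P[w_*N'\ge2c]\le\bar\Phi(6c)$.
- If $0<\ell_*<\infty$, it tends to $\bar\Phi(a)$, where
$$a=\frac{\sqrt2z_0+2c\,\ell_*}{\sqrt{1+\ell_*^2w_*^2}}\ge\frac{\sqrt2z_0+6c\,(\ell_*/3)}{1+\ell_*/3}\ge\min\{\sqrt2z_0,\,6c\}.$$

Thus $\limsup v^*(M,j)$ is at most the right side of (3).

**Lower bound in (a).** Any fixed regular model has $\ell\to0$, so $\liminf v^*(M,j)\ge\bar\Phi(\sqrt2z_0)$.

Next apply (S7) with $K=3$. When $\mu$ is uniform on the cube roots of unity, $\chi_\mu=\pm1/3$ almost everywhere. The linearization above gives $\sqrt{2M/\pi}\,F_3\xrightarrow{d}N'/3-2c$. Hence $\liminf v^*(M,j)\ge\bar\Phi(6c)$, which completes the proof of (3).

When $\delta_0=\delta$, the limit in (3) is below $\delta$ for $c>z_\delta/6$ and above $\delta$ for $0<c<z_\delta/6$. Since $v^*(M,j)$ is nonincreasing in $j$, the statement about the smallest quorum follows.

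**Part (b).** We use Kemperman's argument for log-concave tails, as in (*15*). Let $h>0$ be the hazard rate of $Q$ at zero. The survival function of $Q$ is log-concave, so $\mathbb P[Q>x]\le\mathbb P[Q>0]\,e^{-hx}$ for all real $x$. By Markov's inequality, (S10) and Jensen's inequality,
$$\mathbb P[F>0]\le\mathbb E(1+hF/\Lambda)_+\le\mathbb E(1+hQ)_+=h\int_{-1/h}^\infty\mathbb P[Q>x]\,dx\le e\,\mathbb P[Q>0].$$
Finally, $\mathbb P[Q>0]=\mathbb P[\operatorname{Bin}(M,1/2)\ge j]$, and
$$\mathbb P[N+F>\sqrt2z_0]\le\bar\Phi(\sqrt2z_0)+\mathbb P[F>0].\qquad∎$$
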